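\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
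\newcommand{\tp}{^\mathsf{T}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{The Optimal Width for Compressing ReLU Graph Transformers\\ in Transductive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a transductive task, a model is only ever evaluated on the $n$ nodes of one graph. How narrow can a Graph Transformer be made while behaving in the same way on these nodes? Under norm bounds alone, its queries and keys can be reduced to $\bigO(\eps^{-2}\log n)$ dimensions. Reducing the \emph{whole} network below the trivial width $n$ has required low-rank or clustering assumptions on the embeddings. In this work, we remove these assumptions and determine the optimal width for ReLU networks: up to logarithmic factors, it is $\min\{n,\sqrt n/\eps\}$. Every norm-bounded Graph Transformer of constant depth, however wide, can be replaced by one of this width and the same depth, preserving every attention score and every node's class scores to within $\eps$. We prove a matching lower bound, which holds already for two layers and allows the compressed network arbitrary real weights. The upper bound covers every sparse or dense attention pattern, and both bounds extend to multiple heads and skip connections.
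\end{abstract}

\section{Introduction}

Many learning problems on graphs, from categorizing products to predicting the function of proteins, concern a single large graph that is fully visible during training. Some nodes are labeled, and the task is to label the others. Graph Transformers are strong models for these \emph{transductive} tasks, and much effort has gone into making them cheaper by sparsifying their attention pattern \citep{exphormer}.

The other source of cost is the hidden dimension $D$: a layer takes $\bigO(D^2)$ operations per node and $\bigO(D)$ per attention edge. \citet{spexphormer} observed that very narrow networks often learn nearly the same attention scores as wide ones, and used this to decide which edges a wide network should keep. This raises a basic question. Given a wide network and a graph, how narrow can a network be if it has to reproduce the same attention scores and predictions?

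\citet{compress} began the theoretical study of this question, for networks of constant depth with bounded inputs and bounded operator norms. They showed that the Johnson--Lindenstrauss transform (JLT) reduces queries and keys to $\bigO(\eps^{-2}\log n)$ dimensions. The values and the feed-forward blocks keep their original size, because a random projection does not commute with the activation function. To compress these parts too, they assumed that the embeddings have low rank or form a few well-separated clusters. Without such assumptions their results give width $n$, and they left tighter bounds and impossibility results as open problems.

In this work, we resolve both problems for ReLU networks, up to logarithmic factors. Let $d^*(n,\eps)$ be the smallest width to which every norm-bounded network on $n$ nodes can be compressed with error $\eps$. For every fixed depth $L\ge2$, we show that
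\[
d^*(n,\eps)=\widetilde\Theta\big(\min\{n,\ \sqrt n/\eps\}\big).
\]
The rate $\sqrt n/\eps$ is the geometric mean of the trivial width $n$ and the JLT dimension $\eps^{-2}$. Thus, at fixed accuracy, a nearly quadratic saving over the trivial width is always available, with no assumption on the graph or the embeddings and with no additional layers. On the other hand, the logarithmic bound for queries and keys cannot extend to the whole network, even if only the predicted labels have to be preserved.

\section{Notation \& Assumptions}
\label{sec:notation}

\paragraph{Graphs} The nodes are $[n]=\{1,\dots,n\}$, where $n\ge2$. Their features $x_i\in\R^{d_{in}}$ are the columns of $\X$. An attention pattern assigns a nonempty set $\Nb(i)\subseteq[n]$ to each node. Full attention has $\Nb(i)=[n]$, and the self-loop pattern has $\Nb(i)=\{i\}$. Each head of each layer may have its own pattern.

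\paragraph{Transformer Formulation} Let $\sigma$ be the ReLU and $h_i^{(0)}=x_i$. Layer $\ell\in\{0,\dots,L-1\}$, with heads $\eta\in[H]$, computes
\begin{align*}
s_{ij}^{(\ell,\eta)}&=\ip{\W_Q^{(\ell,\eta)}h_i^{(\ell)}}{\W_K^{(\ell,\eta)}h_j^{(\ell)}},
&a_{ij}^{(\ell,\eta)}&=\frac{\exp s_{ij}^{(\ell,\eta)}}{\sum_{u\in\Nb^{(\ell,\eta)}(i)}\exp s_{iu}^{(\ell,\eta)}},\\
p_i^{(\ell)}&=\W_1^{(\ell)}\sum_{\eta}\sum_{j\in\Nb^{(\ell,\eta)}(i)}a_{ij}^{(\ell,\eta)}\W_V^{(\ell,\eta)}h_j^{(\ell)}+b^{(\ell)},
&h_i^{(\ell+1)}&=\W_2^{(\ell)}\sigma\big(p_i^{(\ell)}\big).
\end{align*}
We call $s_{ij}$ the logits and $a_{ij}$ the attention scores. The class scores of node $i$ are $\T(\X)_i=\W_{out}h_i^{(L)}$, with at most $n$ classes. The \emph{width} is the largest dimension of any query, key, value, pre-activation or layer output.

For $H=1$ and $b^{(\ell)}=0$, these are the layers of \citet{compress} with ReLU activation. Our compressed networks use the biases, as does the network in their clustering theorem.

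\paragraph{Assumptions} The reference network is \emph{norm-bounded}: $\norm{x_i}\le\sqrt\alpha$, and all weight matrices and biases have norm at most $\beta$. We treat $\alpha,\beta\ge1$, $L$ and $H$ as constants, so all its embeddings have norm $\bigO(1)$. Its width $D$ and the input dimension are arbitrary. As in \citet{compress}, no norm bound is imposed on the compressed network.

\begin{definition}
An \emph{$\eps$-compression} of $\T$ on $\X$ is a network $\widehat\T$ with the same number of layers, the same number of heads and the same attention patterns, such that
\[
e^{-\eps}\le \hat a_{ij}^{(\ell,\eta)}\big/a_{ij}^{(\ell,\eta)}\le e^{\eps}
\qquad\text{and}\qquad
\norm{\T(\X)_i-\widehat\T(\X)_i}_\infty\le\eps
\]
for all attention edges and all nodes. We write $d^*(n,\eps)$ for the least $d$ such that every norm-bounded instance on $n$ nodes has an $\eps$-compression of width at most $d$.
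\end{definition}

We compare class scores because the final embeddings can be pairwise orthogonal. In that case, recovering them in Euclidean norm by a linear map trivially needs $\Omega(n)$ dimensions.

\paragraph{Other Notation} We write $\norm\cdot$ for the Euclidean norm of a vector and the operator norm of a matrix. Hats refer to the compressed network. Constants in $\bigO(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha,\beta,L,H$, and a tilde hides powers of $\log n$. Table~\ref{tab:notation} collects the notation.

\section{Reducing the Width of the Whole Network}
\label{sec:upper}

Our main result needs nothing beyond the norm bounds. All proofs are in Appendix~\ref{ap:proofs}.

\begin{theorem}
\label{thm:upper}
For every $0<\eps\le1$, every norm-bounded Graph Transformer on $n$ nodes has an $\eps$-compression of width at most
\[
\min\Big\{n,\ \bigO\Big(\frac{\sqrt n\,\log^9n}{\eps}\Big)\Big\}.
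\]
\end{theorem}

A parameter count suggests this rate. A JLT sketch of all queries and keys consists of $\widetilde\bigO(n/\eps^2)$ numbers, and a layer of width $d$ has about $d^2$ weights with which to memorize them. However, memorization alone does not work. A feed-forward block has just one hidden layer, and if its inputs lie in an $r$-dimensional subspace, only $dr$ of its incoming weights matter. The graph can force this to happen in every layer, for example when many nodes attend to the same $r$ hubs.

We therefore divide the nodes of each layer into two kinds. Nodes of the first kind lie in a crowded subspace, on which the wide pre-activations can be decoded linearly. Nodes of the second kind are spread out enough to be memorized.

\subsection{Summaries}

\begin{definition}
\label{def:summary}
Vectors $y_1,\dots,y_n$ form a \emph{$q$-summary} of vectors $p_1,\dots,p_n$ if there are a subspace $F$ and a linear map $\U$ such that:
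\begin{enumerate}
\item[(S1)] $y_i=y_j$ implies $p_i=p_j$;
\item[(S2)] $p_i=\U y_i$ whenever $y_i\in F$;
\item[(S3)] every subspace $V\supseteq F$ satisfies $|\{i:y_i\in V\setminus F\}|\le q\dim(V/F)$.
\end{enumerate}
\end{definition}

We will arrange that the input of each narrow feed-forward block is a summary of approximate wide pre-activations, with $q\approx\eps\sqrt n$. In the first layer, a generic projection of the features achieves this. In later layers that is not possible, since the narrow network cannot compute a generic projection of the wide embeddings. Instead, it places the nodes on a line and lets each node collect a \emph{histogram} of its attention. An arbitrarily small change of the logits makes these histograms generic enough.

\begin{proposition}
\label{prop:summary}
Let $q\ge1$ be an integer.
\begin{enumerate}
\item[(a)] For any vectors $w_1,\dots,w_n$, there is a linear map $\G$ into $\R^{\lceil n/q\rceil}$ such that $(\G w_i)$ is a $q$-summary of $(w_i)$.
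\item[(b)] Let $w_1,\dots,w_n$ be probability distributions on a finite set $Z\subset\R$. There is a partition of $Z$ into $r\le2n/q+1$ intervals $J_1,\dots,J_r$ such that the following holds for almost every $\theta\in\R^r$. Let $w_i^\theta$ be the distribution proportional to $w_i(t)e^{\theta_kt}$ for $t\in J_k$. Then the vectors
\[
\Big(w_i^\theta(J_1),\ \dots,\ w_i^\theta(J_r),\ \sum_{t\in Z}t\,w_i^\theta(t)\Big)
\]
form a $q$-summary of $(w_i^\theta)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{ap:summary}.

\subsection{Computing Attention Scores from a Summary}

Consider a summary in which every $y_i$ has last coordinate $1$, and let $\Y=\{y_1,\dots,y_n\}$. A function on $\Y$ has \emph{cost $k$} if it is a linear combination of at most $k$ neurons $y\mapsto\sigma(\ip uy)$. The last coordinate plays the role of the bias. Outside $F$, we can memorize.

\begin{lemma}
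\label{lem:memorize}
If (S3) holds with $q\ge1$, then every function on $\Y$ that vanishes on $\Y\cap F$ has cost $\bigO(q\log^3n)$.
\end{lemma}

Inside $F$, the narrow network has linear access to the pre-activations, but it cannot afford to apply the ReLU to each of them. The next lemma takes the place of the JLT here. It gives a sketch of $\sigma(z)$ whose coordinates can be computed directly from $z$, with four neurons each.

\begin{lemma}[Sketching through the ReLU]
\label{lem:sketch}
Let $z_1,\dots,z_n$ lie in the unit ball of $\R^D$. There is a random pair $(f,v)$, where $v\in\R^D$ and
\[
f(z)=\one\big[|\ip\xi z|\le\theta\big]\,\lambda(z)\in[-1,1]
\]
for a random vector $\xi$, threshold $\theta$ and affine function $\lambda$, such that
\[
\norm{\E[f(z_i)v]-\sigma(z_i)}\le1/n\quad\text{for all }i,
\qquad \E[vv\tp]\preceq B^2\I,\qquad B^2=\bigO(\log^5n).
\]
\end{lemma}

The two lemmas are proved in Appendices~\ref{ap:memorize} and~\ref{ap:sketch}. Together, they let one narrow hidden layer reproduce both the next logits and the class scores.

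\begin{proposition}
\label{prop:scores}
Let $n^{-1/2}\le\eps\le1$ and $1\le q=\bigO(\eps\sqrt n)$. Suppose that $(y_i)$, with last coordinates $1$, is a $q$-summary of vectors $(p_i)$ of norm $\bigO(1)$. Let the matrix $\M$ and the vectors $u_1,\dots,u_n$ have norm $\bigO(1)$. Then there are a hidden layer $\Phi(y)=\sigma(\widehat\W y)$ with $\bigO(\eps^{-1}\sqrt n\log^9n)$ neurons, a matrix $\widehat\M$ and vectors $\hat u_j$ such that, for all $i,j$,
\[
\big|\Phi(y_i)\tp\widehat\M\,\Phi(y_j)-\sigma(p_i)\tp\M\,\sigma(p_j)\big|=\bigO(\eps),
\qquad
\big|\ip{\hat u_j}{\Phi(y_i)}-\ip{u_j}{\sigma(p_i)}\big|=\bigO(\eps).
\]
\end{proposition}

The proof is in Appendix~\ref{ap:scores}. Up to logarithms, the construction has three costs: $n/q$ for the histograms, $q/\eps^2$ for memorizing sketches outside $F$, and $\sqrt n/\eps$ for the logits between two nodes of $F$. They agree at $q=\eps\sqrt n$. Theorem~\ref{thm:upper} follows by induction over the layers (Appendix~\ref{ap:upper}).

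\section{Exploring the Limits of Compression}
\label{sec:lower}

With a large input dimension, the first linear map of a narrow network could store the answer for each node. Hard instances therefore need low-dimensional features. Their difficulty comes from the following fact: a norm-bounded feed-forward block can turn such features into orthogonal embeddings of substantial length.

\begin{lemma}
\label{lem:expand}
Let $m\ge2$, and let $r\ge2$ be even. For $i=(i_1,\dots,i_r)\in[m]^r$, put $x_i=r^{-1/2}\sum_{t=1}^re_{t,i_t}\in\R^{rm}$. There are matrices $\W_1,\W_2$ of norm $1$, with at most $(2m)^r$ hidden neurons, such that
\[
\W_2\,\sigma(\W_1x_i)=\kappa_re_i\in\R^{m^r},
\qquad
\kappa_r=\frac1{2^{r-1}\sqrt r}\binom{r-2}{r/2-1}=\Theta(1/r).
\]
\end{lemma}

In both theorems below, the reference network has two layers, one head, no biases, and $\alpha=\beta=1$. The compressed network may have arbitrary real weights and biases.

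\subsection{Preserving Predictions}

The dependence on $n$ is necessary even if we ignore the attention scores.

\begin{theorem}
\label{thm:lower_out}
There is an instance with the self-loop pattern, width $\bigO(n)$, and a single class score $\T(\X)_i\in\{0,\pm1/8\}$, such that every network of constant depth on this pattern that matches the signs of the nonzero scores has width $\Omega(\sqrt n/\log n)$.
\end{theorem}

\subsection{Preserving Attention Scores}

The dependence on $\eps$ is necessary as well, and this is already so for a full Transformer.

\begin{theorem}
\label{thm:lower_att}
There is a constant $c>0$ such that, whenever $n^{-1/2}\le\eps\le c/\log^5n$, there is an instance with full attention and $d_{in}=\bigO(\log n)$ whose $\eps$-compressions all have width
\[
\Omega\Big(\frac{\sqrt n}{\eps\log^{4.5}n}\Big).
\]
\end{theorem}

The proofs are in Appendices~\ref{ap:expand} and~\ref{ap:lower}. Combining the bounds gives the optimal width over the whole range of $\eps$.

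\begin{corollary}
\label{cor:tight}
Fix $L\ge2$, $H\ge1$ and $\alpha,\beta\ge1$. Uniformly over $0<\eps<1/8$,
\[
\Omega\big(\log^{-6}n\big)\ \le\ \frac{d^*(n,\eps)}{\min\{n,\sqrt n/\eps\}}\ \le\ \bigO\big(\log^9n\big).
\]
The same holds if both networks have a linear input embedding and skip connections around their attention and feed-forward blocks.
\end{corollary}

The proof is in Appendix~\ref{ap:tight}.

\section{Conclusion, Limitations \& Future Work}

We have determined how far norm-bounded ReLU Graph Transformers can be compressed on a fixed graph. Width $\widetilde\bigO(\sqrt n/\eps)$ always suffices, and in the worst case no substantially smaller width does, until the trivial bound $n$ takes over. In particular, norm bounds alone cannot explain why networks of very small width work well on common benchmarks. An explanation has to use further properties of the data or of training.

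Our upper bound is an existence result. It uses exact real arithmetic and does not control the size of the compressed weights, so it does not say that gradient descent will find them. We have not optimized the logarithmic factors, which are too large to be useful at benchmark sizes, and the constants grow rapidly with the depth. Like \citet{compress}, we replace normalization layers by norm bounds.

It would be interesting to obtain the same width with polynomially bounded weights, and to treat arbitrary Lipschitz activations. Our lower bound on the dependence on $\eps$ uses the attention scores; if only class scores must be preserved, the right dependence on $\eps$ remains open.

\newpage
\appendix

\section{Notation Table}

\begin{table}[h]
\caption{Notation shared between sections. Other symbols are local to each proof.}
\label{tab:notation}
\centering
\begin{tabular}{l|l}
\toprule
Notation & Definition\\
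\midrule
$n,\ L,\ H$ & Numbers of nodes, layers and heads\\
$D,\ d$ & Widths of the reference and compressed networks\\
$s_{ij},\ a_{ij}$ & Logit and attention score from node $i$ to node $j$\\
$p_i^{(\ell)}$ & Pre-activation of node $i$ in the reference network\\
$y_i,\ \Y$ & Input of a narrow feed-forward block with $1$ appended; the set of these inputs\\
$q,\ F,\ \U$ & Parameter, subspace and linear decoder of a summary\\
$(f,v),\ B$ & The random sketch of Lemma~\ref{lem:sketch} and its second-moment bound\\
$\norm{X}_{L^r}$ & $(\E\norm X^r)^{1/r}$, for a random scalar or vector $X$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Compression \& Width} The problem, the norm assumptions and the use of the JLT for queries and keys are due to \citet{compress,spexphormer}. For feed-forward networks, \citet{arora} obtain compression from data-dependent noise stability. \citet{wang} compress a fixed network with analytic activations to width $\bigO((\log(1/\eps))^{d_{in}})$, uniformly over a bounded domain, and leave the ReLU to future work. Width lower bounds such as those of \citet{loukas} and \citet{sanford} concern algorithmic tasks that must be solved on many inputs. Ours hold even though the narrow network may be tailored to one graph.

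\paragraph{Memorization \& Superposition} One hidden layer with $\bigO(\lceil n/r\rceil)$ neurons memorizes $n$ points in general position in $\R^r$ \citep{baum,bubeck}, and two hidden layers of width $\bigO(\sqrt n)$ memorize any $n$ distinct points \citep{yun}. Neither result applies to our blocks, which have one hidden layer and inputs constrained by the graph. Lemma~\ref{lem:memorize} builds on the derivative neurons of \citet{bubeck}. Square-root widths also appear in the study of sparse Boolean computation in superposition \citep{hanni,adler}.

\paragraph{Techniques} Lemma~\ref{lem:sketch} draws on random Fourier features \citep{rahimi}, heavy-tailed sketches \citep{indyk}, and well-conditioned Richardson extrapolation \citep[see, e.g.,][]{low}. Estimators with bounded variance in every direction are also central to \citet{daniely}. Analytic functions are used to separate multisets by \citet{amir}. The counting step in Lemma~\ref{lem:memorize} is the hypercube argument familiar from two-query locally decodable codes \citep{gkst}. For the lower bounds, \citet{vardi} showed that operator norm bounds allow wide ReLU networks to shatter many points, and \citet{alon} determined how many bits are needed to store approximate inner products. We count sign patterns layer by layer, as in \citet{bartlett}.

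\section{Proofs}
\label{ap:proofs}

We use the following standard results.
\begin{itemize}
\item \emph{JLT} \citep{jl}. For $N\ge2$ vectors in the unit ball, a linear map into $\bigO(\eps^{-2}\log N)$ dimensions preserves all their inner products up to an additive $\eps$.
\item \emph{Edmonds' theorem} \citep{edmonds}. If every subfamily $S$ of a finite family of vectors has $|S|\le q\dim\spn S$, then the family can be partitioned into $q$ linearly independent subfamilies, some possibly empty.
\item \emph{Rado's theorem} \citep{rado,perfect}. For finite-dimensional subspaces $L_1,\dots,L_r$,
\[
\max_{u_k\in L_k}\dim\spn(u_1,\dots,u_r)=\min_{T\subseteq[r]}\Big(|T|+\dim\sum_{k\notin T}L_k\Big).
\]
\item \emph{Rosenthal's inequality} \citep{jsz}. For independent copies $X_t$ of a real random variable $X$, and $r\ge2$,
\[
\Big\lVert\frac1N\sum_{t=1}^NX_t-\E X\Big\rVert_{L^r}\le Cr\big(N^{-1/2}\norm X_{L^2}+N^{1/r-1}\norm X_{L^r}\big).
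\]
\item \emph{Sign patterns} \citep{warren,pollack}. A list of $m$ real polynomials of degree at most $\Delta$ in $P$ variables takes at most $(Cm\Delta)^P$ sign vectors in $\{-,0,+\}^m$.
\end{itemize}
Here $C$ is an absolute constant.

\subsection{Proof of Proposition~\ref{prop:summary}}
\label{ap:summary}

\begin{proof}
Choose a subspace $E$ maximizing $|\{i:w_i\in E\}|-q\dim E$, and let $A=\{i:w_i\in E\}$. By maximality, $E$ is spanned by the $w_i$ with $i\in A$. Comparing with the zero subspace gives $q\dim E\le|A|$. For $S\subseteq[n]\setminus A$, write $E_S=E+\spn\{w_i:i\in S\}$. Comparing with $E_S$, and using $|S|+|A|\le n$, we get
\begin{equation}
\label{eq:dense}
|S|+q\dim E\le\min\{q\dim E_S,\ n\}.
\end{equation}

We first give a criterion. Suppose that a linear map $\G$ is injective on the set $\{w_i\}$, and that
\begin{equation}
\label{eq:criterion}
|S|+q\dim E\le q\dim\G E_S\qquad\text{for all }S\subseteq[n]\setminus A.
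\end{equation}
Then $(\G w_i)$ is a $q$-summary of $(w_i)$, with $F=\G E$. Indeed, (S1) is the injectivity. Taking $S=\emptyset$ shows that $\G$ is injective on $E$. For $V\supseteq F$, taking $S=\{i\notin A:\G w_i\in V\}$ gives $|S|\le q\dim(V/F)$, which implies (S3). The case $V=F$ shows that $\G w_i\in F$ only if $i\in A$. Thus (S2) holds for any $\U$ extending $(\G|_E)^{-1}$.

\paragraph{Part (a).} A generic map $\G$ into $\R^{\lceil n/q\rceil}$ is injective on $\{w_i\}$, and satisfies $\dim\G E_S=\min\{\dim E_S,\lceil n/q\rceil\}$ for each of the finitely many $S$. So \eqref{eq:dense} implies \eqref{eq:criterion}.

\paragraph{Part (b): the intervals.} Regard the $w_i$ as the rows of a matrix with columns indexed by $Z$. Let $I_0\subseteq A$ index a basis of $E$. By \eqref{eq:dense} and Edmonds' theorem in the quotient by $E$, we can partition $[n]\setminus A$ into $I_1,\dots,I_q$ so that the rows $I_0\cup I_s$ are independent for every $s\in[q]$. Choose a set of columns $Z_s$ on which these rows form an invertible square matrix.

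Give $t\in Z$ the weight $|\{s:t\in Z_s\}|$. Each weight is at most $q$, and the total is $n-|A|+q|I_0|\le n$. Scan $Z$ from left to right, forming maximal intervals of weight at most $q$. Two consecutive intervals weigh more than $q$ together, so we obtain $r\le2n/q+1$ intervals.

\paragraph{Part (b): the ranks.} Fix $S\subseteq[n]\setminus A$, and keep only the rows $I_0\cup S$. Let $c_t$ be column $t$ of this submatrix, and $L_k=\spn\{c_t:t\in J_k\}$. Take any $T\subseteq[r]$, and put $\rho=\dim\sum_{k\notin T}L_k$. The rows $I_0\cup(S\cap I_s)$ remain independent on the columns $Z_s$, so
\[
|I_0|+|S\cap I_s|\le\Big|Z_s\cap\bigcup_{k\in T}J_k\Big|+\rho.
\]
Summing over $s$ gives $q\dim E+|S|\le q(|T|+\rho)$. By Rado's theorem, some vectors $u_k\in L_k$ have rank at least $\dim E+|S|/q$. Fix a nonzero minor witnessing this.

Now let $u_k(\theta_k)=\sum_{t\in J_k}e^{\theta_kt}c_t$. Distinct exponential functions are linearly independent, so these vectors span $L_k$ as $\theta_k$ varies. The minor is multilinear in its columns, and hence is nonzero at $(u_1(\theta_1),\dots,u_r(\theta_r))$ for some $\theta$. Being analytic in $\theta$, it is nonzero for almost every $\theta$.

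Passing from $(w_i)$ to $(w_i^\theta)$ rescales rows and columns by positive numbers. This preserves all ranks of subfamilies, so we may use the same set $A$ for $(w_i^\theta)$, with a subspace of the same dimension. Let $\G$ map a distribution to its interval masses and its mean. Up to rescaling rows, the first $r$ coordinates of $\G w_i^\theta$, for $i\in I_0\cup S$, form the matrix with columns $u_k(\theta_k)$. Hence \eqref{eq:criterion} holds for $(w_i^\theta)$ and all $S$, for almost every $\theta$.

\paragraph{Part (b): injectivity.} If $w_i=w_j$, then $w_i^\theta=w_j^\theta$. Otherwise, consider $\theta=(x,\dots,x)$. The mean of $w_i^\theta$ is then $\frac{d}{dx}\log\sum_tw_i(t)e^{xt}$, and this function of $x$ determines $w_i$. So the means of $w_i^\theta$ and $w_j^\theta$ are different analytic functions of $\theta$, and they differ almost everywhere. The criterion now applies.
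\end{proof}

\subsection{Proof of Lemma~\ref{lem:memorize}}
\label{ap:memorize}

Let $u,\lambda$ be linear functionals, with $u$ nonzero at every point of $\Y$. As in \citet{bubeck}, for small enough $\delta>0$ we have
\begin{equation}
\label{eq:gate}
\one[u(y)>0]\,\lambda(y)=\frac{\sigma(u(y)+\delta\lambda(y))-\sigma(u(y))}{\delta}\qquad\text{on }\Y.
\end{equation}
Constants are linear functionals on $\Y$, because its last coordinate is $1$. Consequently, $\one[u(y)\in J]\lambda(y)$ has cost $4$ for any $u,\lambda$ and any bounded interval $J$: move the endpoints of $J$ off the finite set $u(\Y)$, and subtract two instances of \eqref{eq:gate}.

We also need a way to isolate one point.

\begin{lemma}
\label{lem:cube}
Let $V=F\oplus G_1\oplus\dots\oplus G_k$. Let $Y$ be a nonempty set of fewer than $2^k$ pairwise nonparallel vectors outside $V$. Then $Y\cap(G_s+\R z)=\{z\}$ for some $z\in Y$ and $s\in[k]$.
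\end{lemma}

\begin{proof}
Suppose not. Fix $z_0\in Y$, and rescale each point of $Y\cap(V+\R z_0)$ to lie in $z_0+V$. This identifies these points with a nonempty subset of $F\times G_1\times\dots\times G_k$. For every $s$, each element has a partner that differs from it in exactly the $G_s$ coordinate. Such a set has at least $2^k$ elements, by induction on $k$: splitting by the last coordinate gives at least two nonempty parts, each with the same property for $k-1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:memorize}]
The points of $\Y$ are nonzero and pairwise nonparallel.

\paragraph{Gates.} Take independent vectors $z_1,\dots,z_m$ with span $G$, and odd positive integers $\omega_1,\dots,\omega_m\le2n+1$. For $y=\sum_l\lambda_l(y)z_l\in\Y\cap G$, let $l$ be the last index with $\lambda_l(y)\ne0$, and put $g(y)=\omega_l\sgn\lambda_l(y)$. Put $g=0$ on $\Y\setminus G$. We call $g$ the \emph{gate} of this weighted list.

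For every linear $\lambda$, the product $g\lambda$ has cost $\bigO(\log n)$. To see this, write each $\omega_l$ as $\sum_{j=0}^{b-1}\pm2^j$, with a common $b=\bigO(\log n)$. It then suffices to treat weights $\omega_l=\pm1$ at cost $4$. Extend the $\lambda_l$ linearly to the whole space. For large $R$, the functional $u=\sum_l\omega_lR^l\lambda_l$ has $\sgn u=g$ on $\Y\cap G$. Choose $u_0$ vanishing on $G$, with $|u_0|>|u|$ on $\Y\setminus G$. Then $g=\one[u_0+u>0]-\one[u_0-u>0]$, and \eqref{eq:gate} applies.

\paragraph{One round.} Let $P=\Y\setminus F$, let $K\subseteq\R^P$ be a subspace, and put $k=\lfloor\log_2n\rfloor+1$. We claim that there is a sum $g$ of $k$ gates, vanishing on $\Y\cap F$, such that the linear map on $K$ given by
\[
T(c)=\sum_{y\in P}c_y\,g(y)\,y
\]
satisfies $\dim\ker T\le\frac q{q+1}\dim K$.

We grow $k$ weighted lists of points, all initially empty. Let $G_1,\dots,G_k$ be their spans, $W=G_1+\dots+G_k$, and $g$ the sum of their gates. We maintain that the listed points are jointly independent modulo $F$, and that $T$ maps $K$ onto $W$.

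Suppose that some $c\in\ker T$ has support not contained in $V=F\oplus W$. Apply Lemma~\ref{lem:cube} to the part of its support outside $V$, obtaining $z$ and $s$. Append $z$ to list $s$, with a weight $\omega$ to be chosen. This changes $g$ only on $(G_s+\R z)\setminus G_s$. That set is disjoint from $V$, so it meets the support of $c$ only in $z$. Thus $T$ becomes $T+\omega T'$, where $T'$ takes values in $W+\R z$ and $T'(c)=c_zz\notin W$.

Let $m=\dim W$, and choose $c^1,\dots,c^m\in K$ whose images under $T$ are a basis of $W$. In the space $W+\R z$, consider
\[
\det\big[(T+\omega T')c^1,\ \dots,\ (T+\omega T')c^m,\ c_zz\big].
\]
This is a polynomial in $\omega$ of degree at most $m$, and it is nonzero at $\omega=0$. So it is nonzero for some $\omega\in\{1,3,\dots,2m+1\}$. Since $(T+\omega T')c=\omega c_zz$, the new map is onto $W+\R z$ for this $\omega$, and both invariants persist.

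After at most $n$ steps, every $c\in\ker T$ is supported on $P\cap V$. By (S3),
\[
\dim\ker T\le q\dim W=q(\dim K-\dim\ker T),
\]
which proves the claim.

\paragraph{Iterating.} Start with $K=\R^P$, and repeatedly replace $K$ by $\ker T$. After $\bigO(q\log n)$ rounds, $K=0$. A vector $c\in K$ lies in $\ker T$ exactly when it is orthogonal to $g\lambda$ for every linear $\lambda$. Hence the spaces $\{g\lambda:\lambda\text{ linear}\}$ from all rounds together span $\R^P$. Each of their elements vanishes on $\Y\cap F$ and has cost $\bigO(\log^2n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sketch}}
\label{ap:sketch}

\begin{proof}
We first reduce the dimension. To coordinate $s\in[D]$, associate the vector with entries $\sigma(z_{is})\sigma(z_{js})$ for $i,j\in[n]$, and $z_{is}^2$ for $i\in[n]$. By Carath\'eodory's theorem for cones, the sum of these vectors is a combination of at most $n^2+n$ of them, with coefficients $\mu_s\ge0$. Keep those coordinates, and put $z'_{is}=\sqrt{\mu_s}\,z_{is}$. Then $z_i'$ is a linear image of $z_i$ with the same norm. The families $(\sigma(z_i'))$ and $(\sigma(z_i))$ have the same Gram matrix, so a linear map of norm at most $1$ sends the first to the second. We may therefore assume $D\le n^2+n$.

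Since $\sigma(z)=(z+|z|)/2$, with the absolute value taken coordinatewise, it suffices to construct pairs for $z$ and for $|z|$, and to choose between them with a fair coin. Fix $z$ in the unit ball.

\paragraph{The linear part.} Let $\xi$ be a standard Gaussian vector, $\lambda(z)=\ip\xi z/\theta$, and $v=\theta\xi$. Then $\E[vv\tp]=\theta^2\I$. By Cauchy--Schwarz in each direction,
\[
\norm{\E[f(z)v]-z}^2\le\E\big[\ip\xi z^2\,\one[|\ip\xi z|>\theta]\big].
\]
This is at most $n^{-2}$ for a suitable $\theta=\bigO(\sqrt{\log n})$.

\paragraph{The absolute value.} Let $R=4n\sqrt D$. Let $\nu$ be the measure with density $|t|^{-3}$ on $\{1/R\le|t|\le R\}$, and put $\Lambda=\int t^2\,d\nu=4\ln R$. For $\tau>0$, take independent Poisson processes $\Pi_1,\dots,\Pi_D$ with intensity $\tau\nu$, and set
\[
\xi_s=\sum_{t\in\Pi_s}t,\qquad v_s=\int|t|\,d\nu-\frac1\tau\sum_{t\in\Pi_s}|t|.
\]
The $v_s$ are independent and centered, and $\E[vv\tp]=(\Lambda/\tau)\I$. Let $\lambda=1$. Draw $\theta\ge0$ independently, with $\Pr(\theta\ge|u|)=e^{-u^2/2}=\E_ge^{\mathrm igu}$, where $g$ is a standard Gaussian scalar. Call the resulting pair $(f_\tau,v_\tau)$.

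The characteristic function of $\xi$ is $\E e^{\mathrm i\ip\xi x}=e^{-\tau\Gamma(x)}$, where
\[
0\le\Gamma(x)=\sum_s\int(1-\cos tx_s)\,d\nu(t)\le\Lambda\norm x^2/2.
\]
The Mecke formula \citep[Theorem~4.1]{last} says that, for bounded $\Psi$,
\[
\E\Big[\Psi(\xi)\sum_{t\in\Pi_s}|t|\Big]=\tau\int|t|\,\E\Psi(\xi+te_s)\,d\nu(t).
\]
Apply it with $\Psi(\xi)=e^{\mathrm ig\ip\xi z}$, use the symmetry of $\nu$, and average over $g$. This gives
\begin{equation}
\label{eq:mecke}
\E[f_\tau(z)v_\tau]=\E_g\big[e^{-\tau\Gamma(gz)}\rho(gz)\big],
\qquad
\rho(u)=2\int_{1/R}^R\frac{1-\cos tu}{t^2}\,dt,
\end{equation}
where $\rho$ acts coordinatewise. Extending the integral to $(0,\infty)$ would give $\pi|u|$. Hence $\rho\ge0$ and $0\le\pi|u|-\rho(u)\le(u^2+4)/R$, and so
\begin{equation}
\label{eq:abs}
\big\lVert\E_g\rho(gz)-\sqrt{2\pi}\,|z|\big\rVert\le5\sqrt D/R.
\end{equation}

It remains to remove the factor $e^{-\tau\Gamma(gz)}$. Taking $\tau$ very small would make $v_\tau$ too large, so we extrapolate to $\tau=0$ instead. Let $K=\lceil\log_2(2n)\rceil$, and $\tau_m=m^2/(2\Lambda K^2)$ for $m\in[K]$. The Lagrange weights for evaluating at $0$ from these nodes satisfy
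\[
c_m=\prod_{j\ne m}\frac{j^2}{j^2-m^2},\qquad|c_m|=\frac{2\,(K!)^2}{(K-m)!\,(K+m)!}\le2.
\]
For $x\ge0$, the interpolation remainder gives $|1-\sum_mc_me^{-\tau_mx}|\le(x\tau_K)^K/K!$. We have $\tau_K\Gamma(gz)\le g^2/4$, $\norm{\rho(gz)}\le\pi|g|$, and $\E|g|^{2K+1}=2^KK!\sqrt{2/\pi}$. Thus \eqref{eq:mecke} yields
\begin{equation}
\label{eq:extrapolate}
\Big\lVert\sum_mc_m\E[f_{\tau_m}(z)v_{\tau_m}]-\E_g\rho(gz)\Big\rVert\le\frac{\pi\,\E|g|^{2K+1}}{4^KK!}=\sqrt{2\pi}\,2^{-K}.
\end{equation}

Finally, choose $m\in[K]$ uniformly, and take $(f,v)=(f_{\tau_m},\,Kc_mv_{\tau_m}/\sqrt{2\pi})$. By \eqref{eq:abs} and \eqref{eq:extrapolate}, $\E[f(z)v]$ is within $2^{-K}+2\sqrt D/R\le1/n$ of $|z|$. Also,
\[
\E[vv\tp]=\frac K{2\pi}\sum_m\frac{c_m^2\Lambda}{\tau_m}\,\I\preceq\bigO(K^3\Lambda^2)\,\I=\bigO(\log^5n)\,\I.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scores}}
\label{ap:scores}

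\begin{proof}
By rescaling, assume that $p_i$, $\M$ and $u_j$ all have norm at most $1$. By (S1), $\phi(y_i)=\sigma(p_i)$ is a well-defined function on $\Y$. Write $\Y_0=\Y\cap F$ and $\Y_1=\Y\setminus F$.

Take $(f,v)$ from Lemma~\ref{lem:sketch} for the vectors $p_i$, with $B\ge1$. Define $\psi(y)=f(\U y)$ on $\Y_0$, and $\psi=0$ on $\Y_1$. This function has cost $4$. Indeed, if a functional $u_0$ vanishes on $F$ and is large enough in absolute value on $\Y_1$, then
\[
\psi(y)=\one\big[|\ip\xi{\U y}+u_0(y)|\le\theta\big]\,\lambda(\U y).
\]
By (S2), the mean $\bar\phi(y)=\E[\psi(y)v]$ is within $1/n\le\eps$ of $\phi(y)$ on $\Y_0$.

\paragraph{Linear scores.} Fix $b\in\{0,1\}$, and at most $n$ vectors $u$ in the unit ball. We claim that there are $k=\bigO(\eps^{-2}\log^6n)$ functions $\psi_t$, each of cost $\bigO(q\log^3n)$ and vanishing off $\Y_b$, and coefficients $c_t(u)$, such that
\begin{equation}
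\label{eq:onesided}
\Big|\sum_{t=1}^kc_t(u)\psi_t(y)-\ip u{\phi(y)}\Big|=\bigO(\eps)\qquad\text{for all these $u$ and all }y\in\Y_b.
\end{equation}
For $b=1$, apply the JLT to the vectors $u$ and $\phi(y)$. Let $\psi_t(y)$ be the coordinates of the sketch of $\phi(y)$, and use Lemma~\ref{lem:memorize}.

For $b=0$, take independent copies $(\psi_t,v_t)$ of $(\psi,v)$, and put
\[
c_t(u)=\tfrac1k\ip u{v_t}\,\one\big[|\ip u{v_t}|\le B^2/\eps\big].
\]
The truncation changes the expectation of the sum by at most $\E\ip uv^2/(B^2/\eps)\le\eps$. The sum is an average of $k$ independent terms, each bounded by $B^2/\eps$ and with variance at most $B^2$. By Bernstein's inequality, it deviates from its expectation by more than $\eps$ with probability at most $2\exp(-\Omega(k\eps^2/B^2))$. A union bound over $n^2$ pairs proves the claim.

The total cost is $\bigO(kq\log^3n)=\bigO(\eps^{-1}\sqrt n\log^9n)$. Adding the sums for $b=0$ and $b=1$ gives the vectors $\hat u_j$.

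\paragraph{Pairs with a point outside $F$.} For $(y,y')\in\Y_b\times\Y_1$, apply \eqref{eq:onesided} to the vectors $u=\M\phi(y')$. Define $\psi_t'(y')=c_t(\M\phi(y'))$ on $\Y_1$, and $\psi_t'=0$ on $\Y_0$. By Lemma~\ref{lem:memorize}, each $\psi_t'$ also has cost $\bigO(q\log^3n)$. The sum $\sum_t\psi_t(y)\psi_t'(y')$ is within $\bigO(\eps)$ of $\phi(y)\tp\M\phi(y')$ on $\Y_b\times\Y_1$, and vanishes elsewhere. The block $\Y_1\times\Y_0$ is treated in the same way, using $\M\tp$.

\paragraph{Pairs inside $F$.} Project $v$ onto the span of the vectors $\bar\phi(y)$. This preserves $\bar\phi$ and the second-moment bound, and ensures $\E\norm v\le B\sqrt n$. Next, unless $v=0$ almost surely, change the distribution by the density $\varpi=\frac12(1+\norm v/\E\norm v)$ and replace $v$ by $v/\varpi$. This again preserves $\bar\phi$, and now
\[
\norm v\le2B\sqrt n,\qquad\E[vv\tp]\preceq2B^2\I.
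\]
Put $r=\lceil2\log_2n\rceil$ and $N=\lceil B^2r^2\sqrt n/\eps\rceil$, and note that $N^{1/r}=\bigO(1)$. Draw two independent samples of size $N$, and write
\[
\frac1N\sum_t\psi_t(y)v_t=\bar\phi(y)+e(y),\qquad\frac1N\sum_t\psi_t'(y)v_t'=\bar\phi(y)+e'(y).
\]
Fix $y,y'\in\Y_0$, and abbreviate $e=e(y)$ and $e'=e'(y')$. For a fixed vector $u$, Rosenthal's inequality and $\eps\ge n^{-1/2}$ give
\begin{equation}
\label{eq:direction}
\norm{\ip eu}_{L^r}=\bigO\Big(\frac{rB}{\sqrt N}+\frac{rB\sqrt n}N\Big)\norm u=\bigO(\eps)\norm u.
\end{equation}
The same holds for $e'$. Moreover, $\E\norm{e'}\le2B\sqrt{n/N}$, and changing one sample changes $\norm{e'}$ by at most $4B\sqrt n/N$. The bounded differences inequality therefore gives $\norm{e'}_{L^r}=\bigO(B\sqrt{rn/N})$.

Now apply Rosenthal's inequality to the first sample, conditionally on the second, and then take the $L^r$ norm over the second. With $v$ independent of $e'$, we obtain
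\[
\norm{\ip e{\M e'}}_{L^r}=\bigO\Big(\frac{rB}{\sqrt N}\norm{e'}_{L^r}+\frac rN\norm{\ip{\M\tp v}{e'}}_{L^r}\Big)
=\bigO\Big(\frac{r^{3/2}B^2\sqrt n}N+\frac{r\eps B\sqrt n}N\Big)=\bigO(\eps).
\]
For the second term, we used \eqref{eq:direction} conditionally on $v$.

Together with \eqref{eq:direction}, this shows that $(\bar\phi(y)+e)\tp\M(\bar\phi(y')+e')$ differs from $\phi(y)\tp\M\phi(y')$ by $\bigO(\eps)$ in $L^r$. Taking the maximum over at most $n^2$ pairs costs a factor $n^{2/r}\le2$. So, for some outcome of the samples,
\[
\frac1{N^2}\sum_{t,t'}\psi_t(y)\,\big(v_t\tp\M v_{t'}'\big)\,\psi_{t'}'(y')
\]
has error $\bigO(\eps)$ on all of $\Y_0\times\Y_0$. It vanishes elsewhere, and uses $8N=\bigO(\eps^{-1}\sqrt n\log^7n)$ neurons.

Let $\Phi$ consist of all the neurons used above. The sum of the four blocks is a bilinear form in $\Phi(y)$ and $\Phi(y')$, which defines $\widehat\M$.
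\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{ap:upper}

\begin{proof}
Width $n$ suffices with no error, by the neuron selection argument of \citet[Proposition~4.1]{compress}. In each layer, keep at most $n$ neurons whose activation vectors over the nodes span those of all the neurons. The next embeddings are linear functions of the kept activations, and the next logits are bilinear in them. Each value map only has to output its contribution to the kept pre-activations. In the first layer, project the queries and keys onto the span of the keys.

It now suffices to achieve error $\bigO(\eps)$ with width $\bigO(\eps^{-1}\sqrt n\log^9n)$ when $n^{-1/2}\le\eps\le1$. We can then divide $\eps$ by a constant, using width $n$ if the result falls below $n^{-1/2}$. Put $q=\lceil\eps\sqrt n\rceil$.

\paragraph{Combining summaries.} A summary of $(p_i)$ is also a summary of any linear image of $(p_i)$. The constant family $y_i=1$ is a $0$-summary of any constant family, with $F=\R$. Finally, if $(y_i)$ is a $q_1$-summary of $(p_i)$ and $(y_i')$ is a $q_2$-summary of $(p_i')$, then the pairs $(y_i,y_i')$ form a $(q_1+q_2)$-summary of the pairs $(p_i,p_i')$, with subspace $F\oplus F'$.

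Only (S3) needs checking. Let $V\supseteq F\oplus F'$, and let $V_1,V_2$ be its two coordinate projections. Both $\dim(V_1/F)$ and $\dim(V_2/F')$ are at most $\dim(V/(F\oplus F'))$. Every pair in $V\setminus(F\oplus F')$ has $y_i\in V_1\setminus F$ or $y_i'\in V_2\setminus F'$, and adding the two counts proves (S3).

\paragraph{The invariant.} The heads of the compressed network write into disjoint coordinates. Let $y_i^{(\ell)}$ be their concatenated output in layer $\ell$, with a $1$ appended. We show by induction that:
\begin{enumerate}
\item[(i)] the logits of layers $0,\dots,\ell$ have error $\bigO(\eps)$;
\item[(ii)] $(y_i^{(\ell)})$ is an $Hq$-summary of some vectors $\tilde p_i^{(\ell)}$ with $\norm{\tilde p_i^{(\ell)}-p_i^{(\ell)}}=\bigO(\eps)$.
\end{enumerate}
Note that (i) implies $\hat a_{ij}/a_{ij}=e^{\pm\bigO(\eps)}$ and $\sum_j|\hat a_{ij}-a_{ij}|=\bigO(\eps)$. We omit the head index when treating a single head.

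\paragraph{The first layer.} For each head, compose $\W_Q$ and $\W_K$ with a JLT of dimension $\bigO(\eps^{-2}\log n)\le\bigO(\eps^{-1}\sqrt n\log n)$. This gives (i). Apply Proposition~\ref{prop:summary}(a) to $w_i=\sum_j\hat a_{ij}x_j$, and use $\G$ as the value map. The head then outputs $\G w_i$. Combining the summaries of the heads and of the bias gives (ii), with
\[
\tilde p_i^{(0)}=\W_1^{(0)}\sum_\eta\W_V^{(0,\eta)}\sum_j\hat a_{ij}^{(0,\eta)}x_j+b^{(0)}.
\]

\paragraph{The next layer.} Assume the invariant for layer $\ell<L-1$, and write $y_i=y_i^{(\ell)}$. We now choose the neurons of layer $\ell$, and set $\widehat\W_2^{(\ell)}=\I$. By (S1), the vector $\tilde h_j=\W_2^{(\ell)}\sigma(\tilde p_j^{(\ell)})$ depends only on $y_j$. It is within $\bigO(\eps)$ of $h_j^{(\ell+1)}$. Choose a linear functional $t$ that is injective on $\Y$, and write $t_j=t(y_j)$.

Fix a head of layer $\ell+1$, with matrices $\W_Q,\W_K,\W_V$. Apply Proposition~\ref{prop:scores} with
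\[
\M=(\W_Q\W_2^{(\ell)})\tp\,\W_K\W_2^{(\ell)}.
\]
We obtain neurons $\Phi$ such that $s_{ij}^0=\Phi(y_i)\tp\widehat\M\Phi(y_j)$ is within $\bigO(\eps)$ of the reference logit.

Let $w_i$ be the distribution of $t_j$ when $j\in\Nb(i)$ is drawn with probability proportional to $\exp s_{ij}^0$. Apply Proposition~\ref{prop:summary}(b) with $Z=t(\Y)$. Choose an admissible $\theta$ so small that
\[
\gamma_j=\sum_k\theta_k\,\one[t_j\in J_k]\,t_j
\]
satisfies $|\gamma_j|\le\eps$ for all $j$. Add neurons for the functions $1$, $\one[t(y)\in J_k]$ and $\one[t(y)\in J_k]t(y)$. Each has cost at most $4$, so this adds $\bigO(n/q)=\bigO(\sqrt n/\eps)$ neurons. The following are now linear functions of the hidden layer:
\[
\text{query}_i=(\Phi(y_i),\,1),\qquad
\text{key}_j=(\widehat\M\Phi(y_j),\,\gamma_j),\qquad
\text{value}_j=\big((\one[t_j\in J_k])_{k},\ t_j\big).
\]
The resulting logits are $s_{ij}^0+\gamma_j$, which proves (i).

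Under these attention scores, $t_j$ has distribution $w_i^\theta$. So the head outputs exactly the vectors of Proposition~\ref{prop:summary}(b), which form a $q$-summary of $(w_i^\theta)$. Since $\tilde h_j$ is a function of $t_j$, the vector $\sum_j\hat a_{ij}\tilde h_j$ is the image of $w_i^\theta$ under a linear map that does not depend on $i$. Doing this for every head and combining the summaries, we see that $(y_i^{(\ell+1)})$ is an $Hq$-summary of
\[
\tilde p_i^{(\ell+1)}=\W_1^{(\ell+1)}\sum_\eta\W_V^{(\ell+1,\eta)}\sum_j\hat a_{ij}^{(\ell+1,\eta)}\tilde h_j+b^{(\ell+1)}.
\]
For each head,
\[
\Big\lVert\sum_j\hat a_{ij}\tilde h_j-\sum_ja_{ij}h_j^{(\ell+1)}\Big\rVert
\le\max_j\norm{\tilde h_j-h_j^{(\ell+1)}}+\max_j\norm{h_j^{(\ell+1)}}\sum_j|\hat a_{ij}-a_{ij}|=\bigO(\eps).
\]
This proves (ii). The errors are propagated only through the reference weights, so the size of the compressed weights plays no role.

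\paragraph{The output.} In layer $L-1$, apply Proposition~\ref{prop:scores} with the rows of $\W_{out}\W_2^{(L-1)}$ as the vectors $u_j$. Use $\Phi$ as the hidden layer, set $\widehat\W_2^{(L-1)}=\I$, and let the $\hat u_j$ be the rows of $\widehat\W_{out}$. Every class score has error $\bigO(\eps)$, and all dimensions used are $\bigO(\eps^{-1}\sqrt n\log^9n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:expand}}
\label{ap:expand}

\begin{proof}
Let $Q=\mathbb F_2^k$, where $m<2^k\le2m$, and let $\chi_1,\dots,\chi_m$ be distinct nontrivial characters of $Q$. Take the hidden space to be the real functions on $Q^r$, with the inner product of the uniform probability measure. This is a Euclidean space with its coordinates rescaled by a positive constant, and the rescaling commutes with $\sigma$.

Let $\W_1$ send $e_{t,a}$ to the function $\omega\mapsto\chi_a(\omega_t)$. These functions are orthonormal, so $\W_1$ is an isometry. The functions $X_j(\omega)=\prod_t\chi_{j_t}(\omega_t)$, for $j\in[m]^r$, are orthonormal as well. Let $\W_2$ have the rows $(-1)^{r/2-1}X_j$.

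Fix $i$, and put $\zeta_t=\chi_{i_t}(\omega_t)$. These are independent uniform signs, and $\sigma(\W_1x_i)=r^{-1/2}\sigma(\zeta_1+\dots+\zeta_r)$. Expand this as a multilinear polynomial in the $\zeta_t$. Every monomial of degree less than $r$ is orthogonal to all the $X_j$, and the monomial of degree $r$ is $X_i$.

To find its coefficient, let $S=\zeta_3+\dots+\zeta_r$, which is an even integer. Then
\[
\E_{\zeta_1,\zeta_2}\big[\zeta_1\zeta_2\,\sigma(\zeta_1+\zeta_2+S)\big]=\tfrac14\big(\sigma(S+2)-2\sigma(S)+\sigma(S-2)\big)=\tfrac12\one[S=0].
\]
When $S=0$, we have $\zeta_3\cdots\zeta_r=(-1)^{r/2-1}$. Therefore $\W_2\sigma(\W_1x_i)=\frac{\Pr(S=0)}{2\sqrt r}e_i=\kappa_re_i$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower_out} and~\ref{thm:lower_att}}
\label{ap:lower}

In each proof, we fix the features and construct a large family of reference networks. We then show that narrow networks are too few to match all of them. We may assume that $n$ is large and that the narrow width $d$ is at most $n$. Nodes not used in a construction have zero features.

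\begin{proof}[Proof of Theorem~\ref{thm:lower_out}]
Use Lemma~\ref{lem:expand} with $r=2$ and $m=\lfloor\sqrt n\rfloor$, and take identity value maps. The first layer gives $h_i^{(1)}=e_i/(2\sqrt2)$ for $i\in[m]^2$.

Fix arbitrary labels in $\{\pm1\}$ for these nodes. The second hidden space consists of two copies of the function space in Appendix~\ref{ap:expand}. Let $\W_1^{(1)}$ send $e_i$ to $(X_i,0)$ if the label is positive, and to $(0,X_i)$ otherwise. This is an isometry. Let $\W_2^{(1)}=\I$, and let the readout be the unit vector $(\one,-\one)/\sqrt2$. Since $\sigma(X_i)$ has mean $1/2$, the score of node $i$ is its label divided by $8$. Thus all $2^{m^2}$ sign vectors occur, at width at most $8n$.

On the self-loop pattern, a narrow network of constant depth is an ordinary ReLU network with $P=\bigO(md+d^2)$ parameters. Once the signs of all earlier pre-activations on the nodes are fixed, the pre-activations of a layer are polynomials of constant degree in these parameters. The same is true of the outputs. Applying the sign pattern bound layer by layer shows that such networks produce at most $n^{\bigO(P)}$ output sign vectors. Hence $m^2=\bigO((md+d^2)\log n)$, and $d=\Omega(\sqrt n/\log n)$.
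\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower_att}]
Use Lemma~\ref{lem:expand} with $m=2$, and with $r$ the largest even integer such that $N=2^r\le n$. Then $N>n/4$ and $d_{in}=2r$. Below, $i$ and $j$ range over $[2]^r$.

\paragraph{The first layer.} Take $\W_Q=\W_K=\I$. The logit from $i$ to $j$ is the fraction of positions on which they agree, and the logit to an unused node is $0$. So every $i$ puts the same total attention $\mu\ge N/n>1/4$ on $[2]^r$. Conditioned on this set, its attention distribution has $j_t=i_t$ independently with probability $(1+\vartheta)/2$, where $\vartheta=\tanh(1/(2r))$. Writing $\bar x$ for the mean of the $x_j$, we get
\[
\sum_ja_{ij}x_j=\mu\big(\bar x+\vartheta(x_i-\bar x)\big),\qquad x_i-\bar x\perp\bar x.
\]
Let $\W_V$ multiply $\bar x$ by $\vartheta$ and fix its orthogonal complement. The head then outputs $\mu\vartheta x_i$. Lemma~\ref{lem:expand} gives $h_i^{(1)}=\lambda e_i$, with $\lambda=\mu\vartheta\kappa_r=\Theta(\log^{-2}n)$.

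\paragraph{The second layer.} There is an absolute constant $C_0$ such that, for every $k$, at least half of all $k\times k$ sign matrices have norm at most $C_0\sqrt k$. Let $k$ be the largest power of two with
\[
\frac{\lambda^2}{C_0\sqrt k}>2\eps,\qquad\text{so that}\qquad k=\Theta\Big(\frac1{\eps^2\log^8n}\Big).
\]
In the stated range of $\eps$, we have $C_1\log^2n\le k\le N/2$, where $C_1$ can be made as large as we wish by decreasing $c$.

Take $\W_Q=\I$. Let $\W_K$ be block diagonal, with each block one of these sign matrices divided by $C_0\sqrt k$. The remaining weights can be zero. There are at least $2^{(k^2-1)N/k}\ge2^{Nk/2}$ choices of $\W_K$.

For each $i$, fix a node $i'\in[2]^r$ outside its block, so that $s_{ii'}=0$. For $j$ in the block of $i$, we have $|s_{ij}|>2\eps$. In an $\eps$-compression,
\[
\hat s_{ij}-\hat s_{ii'}=\ln(\hat a_{ij}/\hat a_{ii'})
\]
is within $2\eps$ of $\ln(a_{ij}/a_{ii'})=s_{ij}$. Hence the signs of these $Nk$ differences determine $\W_K$.

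\paragraph{Counting.} In any network of width $d$, the second-layer logits have the form
\[
\hat s_{ij}=\sigma(\mathbf Au_i+\hat b)\tp\,\widehat\M\,\sigma(\mathbf Au_j+\hat b),
\]
where $\mathbf A$ has $d$ rows and $u_i$ is the attention-weighted average of the input features seen by node $i$. With a constant number of heads, $u_i$ is the concatenation of these averages. In either case it has $\bigO(r)$ coordinates.

We treat all the $u_i$ as free variables. This only enlarges the class, and it removes the softmax from the count. There are now $P=\bigO(Nr+dr+d^2)$ variables. The $Nd$ pre-activations have degree at most $2$ in them, and once their signs are fixed, the logit differences have degree at most $5$. So at most $n^{\bigO(P)}$ sign vectors occur.

If every choice of $\W_K$ has an $\eps$-compression of width $d$, it follows that
\[
Nk=\bigO\big((Nr+dr+d^2)\log n\big).
\]
For large enough $C_1$, the term $Nr\log n$ can be absorbed into the left side. Therefore
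\[
d=\Omega\big(\sqrt{Nk/\log n}\big)=\Omega\big(\eps^{-1}\sqrt n/\log^{4.5}n\big).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tight}}
\label{ap:tight}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, Theorem~\ref{thm:lower_out} covers $c/\log^5n\le\eps<1/8$, and Theorem~\ref{thm:lower_att} covers $n^{-1/2}\le\eps\le c/\log^5n$. Smaller $\eps$ follow by monotonicity. For $H>1$, add heads with zero weights on the same pattern. For $L>2$, append self-loop layers with identity matrices; they preserve the nonnegative final embeddings in Theorem~\ref{thm:lower_out}. Both counting arguments allow these changes.

A network with skip connections starts from $h_i^{(0)}=\W_{in}x_i$, and each layer computes
\[
g_i=h_i+\sum_\eta\sum_ja_{ij}^{(\eta)}\W_V^{(\eta)}h_j,\qquad h_i^{\mathrm{next}}=g_i+\W_2\sigma(\W_1g_i+b).
\]
Since $g_i=\sigma(g_i)-\sigma(-g_i)$, this is a network as in Section~\ref{sec:notation}, with one extra self-loop head and three times the width. Its norms grow by at most a constant factor.

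Conversely, a network as in Section~\ref{sec:notation} with an extra self-loop head can be simulated using skip connections, at $\bigO(L+H)$ times the width. Give each layer two fresh blocks of coordinates. The ordinary heads write into the first. The feed-forward block reads this block together with the previous layer's output, which implements the self-loop head, and writes into the second. The map $\W_{in}$ stacks the first layer's query, key and value maps. For the reference networks of Section~\ref{sec:lower}, we instead let $\W_{in}$ copy $x_i$, so that all norms remain at most $1$.

For the upper bound with skip connections, apply the first conversion, compress, and apply the second. For the lower bound, apply the second conversion to the reference networks and the first to the narrow ones. The counting arguments allow the extra self-loop head, so the same bounds follow.
\end{proof}

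\end{document}
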